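\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}

\title{On the Failure Probability of the Secant Method\\ near a Multiple Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secant method can miss a real root $\alpha$ of even multiplicity $m$ from initial values arbitrarily close to it. We determine how often this happens. Let $f$ be a real polynomial with at least one other real root, and let $\mu$ be the largest multiplicity of these other roots. Among the real initial pairs within distance $r$ of $\alpha$, the proportion that fails to converge to $\alpha$ has exact order $r^{\min(\kappa,\gamma)}$ as $r\to0$. Both exponents are explicit; $\kappa$ depends only on $m$, and $\gamma$ only on $m$ and $\mu$. The same law holds for a class of nonpolynomial functions. We also prove that $(\alpha,\alpha)$ lies on the boundary of the basin of every other real root, as Garijo and Jarque suggested.
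\end{abstract}

\section{Introduction}

Given two initial values $x_0\neq x_1$, the secant method approximates a root $\alpha$ of $f$ by the iteration
\begin{equation}\label{eq:secant}
 x_{n+1}=s(x_{n-1},x_n),\qquad
 s(x,y):=\frac{xf(y)-yf(x)}{f(y)-f(x)}.
\end{equation}
Write $e_n:=x_n-\alpha$ and $k_n:=e_{n+1}/e_n$. At a root of multiplicity $m\ge2$, the expected behavior is Q-linear convergence with $k_n\to c_m$, where $c_m$ is the solution of $c^m+c^{m-1}=1$ in $(0,1)$.

Multipoint iterations at multiple roots were studied by Stewart~\cite{Stewart}. D\'iez~\cite{Diez} derived the constant $c_m$ assuming convergence when $m=2$ and linear convergence when $m>2$. Tan, Ye, Zhang, and Zhao~\cite[Theorems~4.8 and~4.14]{TYZZ} replaced these assumptions by conditions on the initial values. For real $f\in C^{m+1}$, they proved Q-linear convergence when $k_0$ avoids an explicit set, finite for odd $m$ and countable for even $m$, and $|e_0|$ lies below a threshold that depends on $k_0$. It follows that the proportion of failing pairs in $[\alpha-r,\alpha+r]^2$ tends to zero with $r$, but no rate follows.

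Garijo and Jarque~\cite[Theorem~A]{GJmult} treated real polynomials from the viewpoint of dynamical systems. For odd $m$, they showed that all pairs near $(\alpha,\alpha)$ converge to $\alpha$. For even $m$, they showed that $(\alpha,\alpha)$ lies on the boundary of the basin of every \emph{simple} real root, and they suggested on numerical evidence that the word ``simple'' can be dropped. The following example shows how a distant root can interfere.

\begin{example}
Let $f(x)=x^2(x-1)$, $x_0=r\in(0,1)$, and $x_1=-r$. The secant line is $x\mapsto r^2(x-1)$. Hence $x_2=1$, however close the initial values are to the double root $0$.
\end{example}

These works lead to two questions.
\begin{enumerate}
\item[(Q-1)] Does convergence to a multiple root always force $k_n\to c_m$? What remains true for complex initial values?
\item[(Q-2)] For even $m$, what is the exact order of the proportion $P(r)$ of pairs in $[\alpha-r,\alpha+r]^2$ that fail to converge to $\alpha$? Which roots attract such pairs?
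\end{enumerate}

Theorem~\ref{thm:local} addresses (Q-1). For real $f\in C^{m+1}$, every infinite secant sequence converging to $\alpha$ satisfies $k_n\to c_m$. For holomorphic $f$ this can be false, but the proportion of complex pairs with the expected behavior still tends to one.

Our main result, Theorem~\ref{thm:main}, addresses (Q-2). Let $m$ be even, let $\tau>1$ solve $\tau^m=\tau^{m-1}+1$, and set
\begin{equation}\label{eq:kappa}
 \Lambda:=1+m(\tau-1)+(m-1)\frac{\tau-1}{\tau},\qquad
 \kappa_m:=\frac{\log\Lambda}{\log\tau}.
\end{equation}
For positive integers $p,q$, define $\lambda=\lambda(p,q)\in(0,1)$ and $\gamma(p,q)$ by
\begin{equation}\label{eq:gamma}
 (p-\lambda)(q-\lambda)=pq\lambda,\qquad
 \gamma(p,q):=1+\frac{p-\lambda}{q}.
\end{equation}
Suppose that $f$ is a real polynomial, or more generally satisfies Hypothesis~\ref{hyp:global}, and that it has other real roots, of largest multiplicity $\mu$. Then, as $r\to0$, $P(r)$ stays between two positive multiples of
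\[
 r^{\min(\kappa_m,\,\gamma(m,\mu))}.
\]
At the root $0$, for instance, the exponent is $2$ for $x^2(x-1)$, $\sqrt3$ for $x^2(x-1)^2$, and $\kappa_4\approx3.749$ for $x^4(x-1)$.

Relative to \cite{GJmult,TYZZ}, the contributions are the following.
\begin{itemize}
\item For even $m$, we prove $P(r)=O(r)$ under the local smoothness assumption of \cite{TYZZ}, and this is sharp when $f$ is defined only on a bounded interval. For real polynomials with at least two distinct real roots, we find the exact order of $P(r)$.
\item We prove the statement suggested in \cite{GJmult}, with a power lower bound for the share of each other real root.
\item We remove the conditions on real initial values from the identification of the asymptotic error constant, and we extend the convergence theorem of \cite{TYZZ} to holomorphic functions and almost every complex ratio $k_0$.
\end{itemize}

We use two ideas from these papers. The reduction to a map of the ratios $k_n$, and the expansion of this map around its negative fixed point, appear in \cite{TYZZ}. The observation that a pair with $k_0\approx-1$ can jump to a point whose coordinates are two different roots is from \cite{GJmult}. Such points are focal points in the sense of \cite{BGM}; see also \cite{GJglobal}. The area estimates along these routes are the new part of the argument.

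Section~\ref{sec:pre} collects notation and facts about the exponents and the ratio map. Section~\ref{sec:local} treats (Q-1). Section~\ref{sec:pair} studies sequences that alternate between two roots, and Section~\ref{sec:even} uses this to treat (Q-2). Section~\ref{sec:conclusion} records what is left open.

\section{Preliminaries and notation}\label{sec:pre}

\subsection{Roots and basins}

Unless stated otherwise, $f$ is a continuous real function on an interval. An interior point $a$ is a \emph{root of multiplicity} $p\ge1$ if $f$ is $C^{p+1}$ near $a$, $f^{(j)}(a)=0$ for $j<p$, and $f^{(p)}(a)\ne0$.

\begin{notation}
We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constant $C$ may depend on $f$ and on parameters already fixed, but not on $r$, $n$, or the point under consideration. The Lebesgue measure of a set $E$ is $|E|$. A \emph{pair} always has distinct entries; the diagonal is a null set and is ignored.
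\end{notation}

Taylor's formula with integral remainder gives $f(x)=(x-a)^pu(x)$, where $u$ is $C^1$ near $a$ and $u(a)\neq0$. Thus, near $a$,
\begin{equation}\label{eq:taylor}
 |f(x)|\asymp|x-a|^p,\qquad
 \frac{(x-a)f'(x)}{f(x)}=p+O(|x-a|).
\end{equation}
The iteration commutes with translations and is unchanged when $f$ is multiplied by a nonzero constant. We say that $f$ is \emph{normalized} if the root under consideration is $0$ and $u(0)=1$.

\begin{definition}
The iteration \eqref{eq:secant} \emph{terminates} at the first $x_n$, $n\ge1$, with $f(x_n)=0$. It \emph{breaks down} if, before that, $f(x_n)=f(x_{n-1})$ or $x_n$ leaves the domain of $f$. The \emph{basin} $\A(a)$ is the set of pairs $(x_0,x_1)$ whose iteration terminates at $a$, or is infinite and converges to $a$. Given a root $\alpha$, we put $\Q_r:=[\alpha-r,\alpha+r]^2$ and
\[
 P_a(r):=\frac{|\A(a)\cap\Q_r|}{|\Q_r|},\qquad P(r):=1-P_\alpha(r).
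\]
\end{definition}

Let $S(x,y):=(y,s(x,y))$. If $f(y)\ne0$ and $f(x)\ne f(y)$, then $S(x,y)$ has distinct entries, and it belongs to $\A(a)$ if and only if $(x,y)$ does. We use this invariance without further comment.

The following global assumption is needed only where it is explicitly invoked. Every nonconstant real polynomial satisfies it.

\begin{hypothesis}\label{hyp:global}
The function $f:\R\to\R$ is continuous, it has finitely many zeros, each zero is a root of some finite multiplicity in the above sense, and $\liminf_{|x|\to\infty}|f(x)/x|>0$.
\end{hypothesis}

\subsection{The two exponents}

The function $t^{m-1}(t-1)$ increases on $[1,\infty)$, so $\tau$ is unique and lies in $(1,2)$. The equation for $\lambda$ reads $(1-\lambda/p)(1-\lambda/q)=\lambda$. On $[0,1]$ its left side decreases strictly from the value $1$, so $\lambda$ exists and is unique.

\begin{lemma}\label{lem:exponents}
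Let $m\ge2$ be even and let $p,q$ be positive integers.
\begin{enumerate}[(i)]
\item $\lambda(p,q)$ is symmetric and increases with $q$, while $\gamma(p,q)$ decreases with $q$.
\item $1<\kappa_m\le m<\gamma(m,1)$, and $\kappa_2=2$.
\item $\kappa_m\ne\gamma(m,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $(1-\lambda/p)(1-\lambda/q)$ is symmetric in $p,q$ and increases with $q$.

In (ii), the outer inequalities follow from $\Lambda>\tau$ and $\lambda<1$. Put $t:=\tau-1$. Since $\tau^m-1=\tau^{m-1}$, the inequality $\Lambda\le\tau^m$ is equivalent to
\[
 \Delta:=(1+t)^m-(2m-1)t-mt^2\ge0.
\]
For $m=2$ we have $\Delta=1-t-t^2=0$. For $m\ge4$,
\[
 \Delta\ge1-(m-1)t+\tfrac{m(m-3)}2t^2+\tbinom m3t^3.
\]
This is nonnegative if $(m-1)t\le1$. Otherwise the last two terms sum to at least $\frac{m(4m-11)}6t^2\ge\frac{(m-1)^2}4t^2$, so that $\Delta\ge(1-\frac{m-1}2t)^2$.

For (iii), $\lambda$ is an algebraic integer in $(0,1)$, hence irrational. So $\gamma=\gamma(m,q)$ is algebraic and irrational. The Gelfond--Schneider theorem~\cite[Chapter~10]{Niven} states that a power with algebraic base different from $0,1$ and algebraic irrational exponent is transcendental. Hence $\tau^\gamma$ is transcendental, whereas $\tau^{\kappa_m}=\Lambda$ is algebraic.
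\end{proof}

\subsection{The ratio map}

For $f(x)=x^m$ with any $m\ge2$, the ratios obey $k_{n+1}=h(k_n)$, where
\begin{equation}\label{eq:h}
 h(k):=\frac{1-k^{m-1}}{1-k^m}=1-\frac1{mM(k)},\qquad
 M(k):=\frac1m\sum_{j=0}^{m-1}k^{-j}.
\end{equation}
We regard $h$ as a rational map of degree $m-1$ on the Riemann sphere. Its fixed points are the solutions of $k^m+k^{m-1}=1$. Let $\G$ be the set of $k\in\C\cup\{\infty\}$ whose iterates $h^n(k)$, $n\ge1$, are all finite and converge to $c_m$.

We use a standard fact on hyperbolic rational maps; see \cite[Section~V.2]{CG} and \cite[Section~19]{Milnor}. If one attracting fixed point attracts every critical point of a rational map of degree at least two, then the complement of its basin is the Julia set and has zero area.

\begin{lemma}\label{lem:h}
For every $m\ge2$, $|h'(c_m)|<1$ and $\C\setminus\G$ has zero area. If $m$ is odd, $\G$ contains $\R\cup\{\infty\}$. If $m$ is even, $\G$ contains $(\R\cup\{\infty\})\setminus(-4,-1]$.
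\end{lemma}

\begin{proof}
For $m=2$, $h(k)=1/(1+k)$ is a M\"obius map with $|h'(c_2)|=c_2^2<1$. Hence $c_2$ attracts every point except the other fixed point $-\tau$.

Let $m\ge3$, $v_0:=1-1/m$, and $D:=\{k:|k-v_0|\le1/m\}$. By \eqref{eq:h}, $h(k)$ lies in the interior of $D$ whenever $\operatorname{Re}M(k)>1/2$. For $k\in D$ we have
\[
 0<|k|\le1,\qquad |\arg k|\le\arcsin\tfrac1{m-1}\le\tfrac{\pi}{3(m-1)}.
\]
Thus $\operatorname{Re}k^{-j}\ge1/2$ for $0\le j\le m-1$, strictly for $j=0$, and $h$ maps $D$ into its interior. By the Schwarz lemma, $D$ contains an attracting fixed point that attracts all of $D$. This point is $c_m$, because the real interval $[1-2/m,1]$ is mapped into itself.

The poles of $h$ and its zero at $\infty$ are simple, and
\[
 h'(k)=-\frac{k^{m-2}(k^m-mk+m-1)}{(1-k^m)^2},\qquad h'(1)\ne0.
\]
So the critical points are $0$, for which $h(0)=1\in D$, and the solutions $k\ne1$ of $k^m=m(k-v_0)$. Such a solution satisfies $1+k+\dots+k^{m-1}=m$, which forces $|k|>1$. Its image is $v:=h(k)=1-k^{m-1}/m=v_0/k$. Therefore $v^{m-1}(1-v)=v_0^{m-1}/m$, and
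\[
 \operatorname{Re}M(v)=\operatorname{Re}\frac{1-v^m}{m\,v^{m-1}(1-v)}
 =\frac{1-\operatorname{Re}v^m}{v_0^{m-1}}>1-v_0^m>1-e^{-1}>\frac12.
\]
Hence $h(v)\in D$, and $c_m$ attracts every critical point.

In both cases almost every point is attracted to $c_m$. Only countably many points are mapped to $\infty$ by an iterate of $h$, so $\C\setminus\G$ has zero area.

On the real line, \eqref{eq:h} shows that $h$ maps $(-1,0]$ into $(0,\infty)$, $(0,\infty)$ into $(0,1)$, and $(0,1)$ into $[1-1/m,1]$. Also $h(\infty)=0$. Thus $(-1,\infty)\cup\{\infty\}\subset\G$. Finally, for odd $m$ and $t\ge1$ we have $h(-t)=\frac{1-t^{m-1}}{1+t^m}\in(-1,0]$, while for even $m$ and $t\ge4$ we have $h(-t)=-\frac{1+t^{m-1}}{t^m-1}\in[-\frac13,0)$.
\end{proof}

For even $m$, the point $-1$ is a pole of $h$. We fix $\epsilon\in(0,\frac12)$ with $1+\epsilon<\tau$, and a compact set $\K_m\subset\G$, such that
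\begin{equation}\label{eq:K}
 |h|>4\ \text{ on }[-1-\epsilon,-1+\epsilon],\qquad
 \K_m:=(\R\cup\{\infty\})\setminus(-4,-1+\epsilon).
\end{equation}
For odd $m$ we put $\K_m:=\R\cup\{\infty\}$.

\section{Analysis of a multiple root}\label{sec:local}

We first transfer the behavior of $h$ to a general $f$, with a threshold that is uniform in $k_0$.

\begin{lemma}\label{lem:uniform}
Let $\alpha$ be a root of multiplicity $m\ge2$ of a real or holomorphic function $f$, and let $\K\subset\G$ be compact. There is $\delta>0$ such that every pair with $|e_0|,|e_1|\le\delta$ and $k_0\in\K$ lies in $\A(\alpha)$. Moreover, $k_n\to c_m$ unless the iteration terminates. Here the pairs are real if $f$ is real, and complex if $f$ is holomorphic.
\end{lemma}

\begin{proof}
Normalize $f$ and put $g(x):=x^{m-1}u(x)$. In terms of divided differences,
\begin{equation}\label{eq:dd}
 s(x,y)=xy\,\frac{g[x,y]}{f[x,y]}.
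\end{equation}
Let $R:=\max(|x|,|y|)$ and $H_j:=\sum_{i=0}^{j-1}x^iy^{j-1-i}$. Integrating $f'$ and $g'$ from $x$ to $y$ gives
\[
 f[x,y]=H_m+O(R^m),\qquad x\,g[x,y]=xH_{m-1}+O(R^m).
\]
Since $H_m-xH_{m-1}=y^{m-1}$, the forms $H_m$ and $xH_{m-1}$ have no common zero except the origin. So the larger of their moduli is $\gtrsim R^{m-1}$. Their quotient is $h(y/x)$. Writing $R_n:=\max(|x_n|,|x_{n+1}|)$, we obtain, for small $R_n$ and $x_{n+1}\neq0$,
\begin{equation}\label{eq:chordal}
 \operatorname{dist}\bigl(k_{n+1},h(k_n)\bigr)\lesssim R_n
\end{equation}
in the chordal metric, where $k_{n+1}=\infty$ stands for a breakdown.

Choose $\theta<1$ and a closed disc $U$ centered at $c_m$ on which $0<|k|\le\theta$ and $|h(k)-c_m|\le\theta|k-c_m|$. By \eqref{eq:chordal}, there is $\delta_0>0$ such that $k_n\in U$ and $R_n\le\delta_0$ imply
\[
 |k_{n+1}-c_m|\le\theta|k_n-c_m|+CR_n,\qquad k_{n+1}\in U,\qquad R_{n+1}\le\theta R_n.
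\]
Once this happens, induction yields $x_n\to0$ and $k_n\to c_m$.

Suppose the lemma is false. Then there is a sequence of counterexamples with $R_0\to0$ and $k_0\to k\in\K$, and none of them terminates at $0$. Choose $N$ with $h^N(k)$ in the interior of $U$. The points $h^n(k)$, $n\ge1$, are finite. So \eqref{eq:chordal} and induction on $n\le N$ show that, along this sequence, $x_{n+1}$ is eventually defined, $k_n\to h^n(k)$, and $R_n\to0$. Eventually $k_N\in U$ and $R_N\le\delta_0$, a contradiction.
\end{proof}

At a normalized simple root, \eqref{eq:dd} holds with $g=u$ and gives $|s(x,y)|\lesssim|xy|$. This is the classical fact that all pairs near a simple root belong to its basin.

\begin{theorem}\label{thm:local}
Let $\alpha$ be a root of $f$ of multiplicity $m\ge2$.
\begin{enumerate}[(i)]
\item If $f$ is real, every infinite real secant sequence converging to $\alpha$ satisfies $k_n\to c_m$. If in addition $m$ is odd, all real pairs near $(\alpha,\alpha)$ belong to $\A(\alpha)$.
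\item Let $f$ be holomorphic near $\alpha$. Call a complex pair \emph{regular} if it belongs to $\A(\alpha)$ and either terminates or satisfies $k_n\to c_m$. For almost every $k_0\in\C$, the pair is regular when $|e_0|$ is sufficiently small, depending on $k_0$. The proportion of regular pairs in $\{|e_0|,|e_1|\le r\}$ tends to $1$ as $r\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For odd $m$, apply Lemma~\ref{lem:uniform} with $\K=\K_m$. For even $m$, the same lemma applies to a tail of the sequence if $k_n\in\K_m$ for infinitely many $n$. Otherwise $-4<k_n<-1+\epsilon$ for all large $n$. For large $n$, the inequality $k_n\ge-1-\epsilon$ would then give $|k_{n+1}|>4$, by \eqref{eq:K} and \eqref{eq:chordal}. Hence $k_n<-1-\epsilon$ for all large $n$, which contradicts $e_n\to0$.

(ii) The first claim follows from Lemmas~\ref{lem:h} and~\ref{lem:uniform}. For a uniformly distributed pair in the bidisc, the law of $k_0$ is absolutely continuous and independent of $r$. Hence $\G$ has compact subsets of probability arbitrarily close to $1$, and Lemma~\ref{lem:uniform} applies to each of them.
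\end{proof}

For polynomials, the second sentence of (i) is \cite[Theorem~A(a)]{GJmult}. The first sentence does not extend to complex sequences.

\begin{example}
The real roots of $k^4+k^3-1$ are $c_4>0.8$ and $-\tau<-1.3$. A nonreal root $k$ therefore has $|k|^2=1/(c_4\tau)<1$. Then $x_n=k^nx_0$ is a secant sequence for $z^4$ that converges to $0$ with constant ratio $k\ne c_4$.
\end{example}

\section{Analysis of a pair of roots}\label{sec:pair}

Throughout this section $f$ satisfies Hypothesis~\ref{hyp:global}, and $a$ is a root of multiplicity $p\ge1$. If there are other roots, $\mu_a$ denotes their largest multiplicity. We study pairs $(x,y)$ with $x$ close to $a$ and $y$ far from it.

\subsection{Return after a long step}

Such a pair returns to $a$ unless $f(y)$ is very small.

\begin{lemma}\label{lem:return}
For each $d>0$ there are $\delta,C>0$ such that $(x,y)\in\A(a)$ whenever
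\[
 0<|x-a|\le\delta,\qquad |y-a|\ge d,\qquad |f(y)|\ge C|y-a|\,|x-a|^{p^2/(p+1)}.
\]
\end{lemma}

\begin{proof}
Normalize $f$, so that $|f(v)|\le2|v|^p$ for small $v$, and put $N:=|f(y)/y|$. If $|v|\le d$ and $|f(v)|/N\le d/2$, then $|f(v)|\le|f(y)|/2$, and so
\begin{equation}\label{eq:step}
 |s(v,y)-v|=\frac{|y-v|\,|f(v)|}{|f(y)-f(v)|}\le\frac{4|f(v)|}{N}.
\end{equation}
Take $C$ large and $\delta$ small. Since $|f(x)|/N\le2|x|^{p/(p+1)}/C$, the iterate $z:=s(x,y)$ satisfies $|z|\le2|x|^{p/(p+1)}$. If $z=0$ we are done. Otherwise $|f(z)|/N\le2^{p+1}/C$, and \eqref{eq:step} shows that the next iterate $w:=s(y,z)=s(z,y)$ satisfies $|w-z|\le2^{p+3}/C$. Thus $z$ and $w$ are as close to $0$ as we wish. This finishes the proof for odd $p$, since all pairs near $(0,0)$ then lie in $\A(0)$.

Let $p$ be even. The equations of the two secant lines give
\[
 \frac{x-z}{f(x)}=\frac{y-z}{f(y)},\qquad \frac{z-w}{f(z)}=\frac{y-w}{f(y)}.
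\]
With $t:=z/x$, it follows that
\[
 1-\frac wz=(1-t)\,t^{p-1}\cdot\frac{u(z)(y-w)}{u(x)(y-z)}.
\]
The last factor lies in $(0,2)$. Since $p$ is even, $(1-t)t^{p-1}\le1/4$ for all real $t$. Hence $w/z\ge1/2$, and Lemma~\ref{lem:uniform} with $\K=\K_p$ gives $(z,w)\in\A(0)$.
\end{proof}

Put $Y_d(x):=\{y:|y-a|\ge d,\ (x,y)\notin\A(a)\}$, and let $Z$ be the set of roots other than $a$. If $Z$ is empty, then $|f(y)|/|y-a|\gtrsim1$ for $|y-a|\ge d$, so $Y_d(x)$ is empty for $x\ne a$ close to $a$. Otherwise Hypothesis~\ref{hyp:global} gives
\[
 |f(y)|/|y-a|\gtrsim\min(1,\operatorname{dist}(y,Z))^{\mu_a}\qquad(|y-a|\ge d).
\]
Since $p^2/(p+1)\ge p/2$, Lemma~\ref{lem:return} then yields, for $x\ne a$ close to $a$,
\begin{equation}\label{eq:Y}
 y\in Y_d(x)\ \Longrightarrow\ \operatorname{dist}(y,Z)\lesssim|x-a|^{p/(2\mu_a)}.
\end{equation}

\subsection{Alternation between two roots}

Let $b\ne a$ be a root of multiplicity $q$, and let $\lambda=\lambda(p,q)$. Fix $\eta_0\in(0,1)$ smaller than half the distance between any two roots. For a pair $(x,y)$ with $z=s(x,y)$, write
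\[
 \xi:=|x-a|,\qquad\eta:=|y-b|,\qquad\zeta:=|z-a|,
\]
and define
\[
 \rho:=\frac{\xi^p}{\eta^q},\qquad
 W_{ab}(x,y):=\frac{\eta^q}{\xi^{p-\lambda}}=\frac{\xi^\lambda}{\rho},\qquad
 d\nu_{ab}:=\frac{dx\,dy}{\xi\eta}.
\]
We also put
\[
 D_{ab}:=\{(x,y):0<\xi,\eta\le\sigma,\ \ \xi/\sigma\le\rho\le\sigma\},
\]
where $\sigma$ is chosen in the next lemma. The objects $W_{ba}$, $\nu_{ba}$, and $D_{ba}$ are defined by exchanging $(a,p)$ with $(b,q)$. We shall see that, apart from small exceptional sets, pairs with large $W_{ab}$ converge to $a$ and pairs with small $W_{ab}$ converge to $b$.

\begin{lemma}\label{lem:onestep}
If $\sigma>0$ is small enough, then $S$ is defined on $D_{ab}$, and there
\begin{equation}\label{eq:onestep}
 \zeta\asymp\rho,\qquad \zeta\le\eta_0,\qquad
 W_{ba}\circ S\asymp W_{ab}^{-p^2/(p-\lambda)}.
\end{equation}
Moreover, for every Borel function $\Phi\ge0$,
\begin{equation}\label{eq:transfer}
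 \int_{D_{ab}}\Phi\circ S\,d\nu_{ab}\lesssim\int\Phi\,d\nu_{ba}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi:=f(x)/f(y)$. For $x\ne a$ near $a$ and $\phi\ne1$, formulas \eqref{eq:secant} and \eqref{eq:taylor} give
\begin{align}
 s(x,y)&=x+\frac{(x-y)\phi}{1-\phi}=y+\frac{x-y}{1-\phi},\label{eq:sphi}\\
 (x-a)\,\partial_xs(x,y)&=\frac{(x-a)(1-\phi)+(x-y)\,\phi\,(p+O(\xi))}{(1-\phi)^2}.\label{eq:dsphi}
\end{align}
On $D_{ab}$ we have $|\phi|\asymp\rho\le\sigma$, $|x-y|\asymp1$, and $\xi\le\sigma\rho$. For small $\sigma$ it follows that $\zeta\asymp\rho\asymp\xi|\partial_xs|$ and $\zeta\le\eta_0$. Consequently
\[
 W_{ba}(y,z)=\frac{\zeta^p}{\eta^{q-\lambda}}\asymp\frac{\xi^{p^2}}{\eta^{pq+q-\lambda}}
 =W_{ab}(x,y)^{-p^2/(p-\lambda)},
\]
where the last step uses $(pq+q-\lambda)(p-\lambda)=p^2q$, a restatement of \eqref{eq:gamma}.

For fixed $y$, the section of $D_{ab}$ consists of at most two intervals. On each, $x\mapsto z$ is strictly monotone and $|dx|/\xi\asymp|dz|/\zeta$. Fubini's theorem gives \eqref{eq:transfer}.
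\end{proof}

We fix one $\sigma$ that works for both $(a,b)$ and $(b,a)$. The next lemma is the central estimate. It has to account for sequences that alternate between $a$ and $b$ for arbitrarily long and then land near a third root.

\begin{lemma}\label{lem:finite}
For sufficiently large $L\ge1$, the set
\[
 F_{ab}:=\{(x,y)\notin\A(a):\ x\ne a,\ \ 0<\eta\le\eta_0,\ \ W_{ab}(x,y)\ge L\}
\]
has finite measure with respect to $d\omega:=W_{ab}^{1/\mu_a}\,d\nu_{ab}$. In particular, $\nu_{ab}(F_{ab})<\infty$.
\end{lemma}

\begin{proof}
Write $F=F_{ab}$ and $W=W_{ab}$. All implied constants below are independent of $L$, once $L$ is large.

We first locate $F$. On $F$ we have $\xi^{p-\lambda}\le1/L$, and Lemma~\ref{lem:return} with $d=\eta_0$ gives
\begin{equation}\label{eq:eta}
 \eta^q\lesssim\xi^{p^2/(p+1)}.
\end{equation}
Hence $\xi^{p/(p+1)}\lesssim\rho\le\xi^\lambda$. So $\xi$, $\eta$, $\rho$, and $\xi/\rho$ tend to $0$ uniformly on $F$ as $L\to\infty$. For large $L$, therefore, $F\subset D_{ab}$, and by \eqref{eq:onestep} the quantities $\zeta$ and $W_{ba}(y,z)$ are uniformly small, while $\zeta\ge2\xi$. Put
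\[
 \rho':=\frac{\eta^q}{\zeta^p}=\frac{\eta^\lambda}{W_{ba}(y,z)}\asymp\frac{\eta^{q(p+1)}}{\xi^{p^2}}.
\]
The second expression gives $\rho'\ge\eta^\lambda\ge\eta/\sigma$. The third and \eqref{eq:eta} give $\rho'\le C_0$ for a constant $C_0$. Split $F$ into
\[
 F_0:=F\cap\{\rho'>\sigma\},\qquad F':=F\cap\{\rho'\le\sigma\}.
\]

Next we show that $\omega(F)\le2\,\omega(F_0)$. On $F'$ we have $(y,z)\in D_{ba}$, so Lemma~\ref{lem:onestep} applies twice. Since $\frac{p^2}{p-\lambda}\cdot\frac{q^2}{q-\lambda}=\frac{pq}\lambda>1$, it gives
\[
 W\circ S^2\asymp W^{pq/\lambda}\ge L^{pq/\lambda-1}\,W\quad\text{on }F'.
\]
It also gives $0<|s(y,z)-b|\le\eta_0$. Thus $S^2(F')\subset F$ for large $L$. For a Borel set $E\subset F$, two applications of \eqref{eq:transfer} yield
\[
 \omega(F'\cap S^{-2}E)
 \lesssim L^{-(pq/\lambda-1)/\mu_a}\int_{F'}\bigl(\mathbf 1_EW^{1/\mu_a}\bigr)\circ S^2\,d\nu_{ab}
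 \lesssim L^{-(pq/\lambda-1)/\mu_a}\,\omega(E).
\]
For large $L$, the left side is therefore at most $\omega(E)/2$. No orbit of $S^2$ stays in $F'$ forever, because $\xi$ at least doubles at each step and is bounded on $F$. Hence $F=\bigcup_{n\ge0}F_n$, where $F_{n+1}:=F'\cap S^{-2}F_n$, and $\omega(F_n)\le2^{-n}\omega(F_0)$.

It remains to prove $\omega(F_0)<\infty$. On $F_0$ we have $\rho'\asymp1$, so $W_{ba}(y,z)\asymp\eta^\lambda\asymp\zeta^{p\lambda/q}$. By \eqref{eq:onestep} and $\lambda(p-\lambda)\le p^2/4$,
\begin{equation}\label{eq:Wterminal}
 W(x,y)\asymp\zeta^{-\lambda(p-\lambda)/(pq)}\le\zeta^{-p/4}.
\end{equation}
Fix $z$ with $\zeta>0$ small. The values of $y$ with $\sigma<\eta^q/\zeta^p\le C_0$ form two intervals near $b$, on each of which $f$ is strictly monotone. Remove the at most two points where $f(y)=f(z)$. At most four intervals remain, and on them $|f(y)/f(z)|\asymp1$. Apply \eqref{eq:sphi} and \eqref{eq:dsphi} with $(y,z,b,q)$ in place of $(x,y,a,p)$. For $w:=s(y,z)$ they give
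\[
 |w-z|\gtrsim1,\qquad \eta\,|\partial_yw|\gtrsim1.
\]
In particular, $|w-a|\ge d$ for a constant $d>0$. If $(y,z)\notin\A(a)$, then $w\in Y_d(z)$. By the derivative bound and \eqref{eq:Y}, the set of such $y$ has $(dy/\eta)$-measure $\lesssim|Y_d(z)|\lesssim\zeta^{p/(2\mu_a)}$. Combining this with \eqref{eq:transfer} and \eqref{eq:Wterminal}, we obtain
\[
 \omega(F_0)\lesssim\int_0^1\zeta^{-p/(4\mu_a)}\,\zeta^{p/(2\mu_a)}\,\frac{d\zeta}{\zeta}<\infty.\qedhere
\]
\end{proof}

Applied to $(a,b)$, this lemma gives an upper bound for the area of the failing pairs. Applied to $(b,a)$, it gives a lower bound.

\begin{lemma}\label{lem:area}
Let $d>0$, and let $b\ne a$ be a root of multiplicity $q$. For all small $r>0$,
\begin{align}
 \bigl|\{(x,y)\notin\A(a):|x-a|\le r,\ |y-a|\ge d\}\bigr|&\lesssim r^{\gamma(p,\mu_a)},\label{eq:areaUp}\\
 \bigl|\{(x,y)\in\A(b):r/2\le|x-a|\le r,\ |y-b|\le\eta_0\}\bigr|&\gtrsim r^{\gamma(p,q)}.\label{eq:areaLow}
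\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, in \eqref{eq:areaUp} it suffices to consider $y$ within $\eta_0$ of one of the finitely many other roots, which we again call $b$. The part where $W_{ab}<L$ has $\eta\lesssim r^{(p-\lambda)/q}$. Its area is thus $\lesssim r^{\gamma(p,q)}\le r^{\gamma(p,\mu_a)}$. The remaining part lies in $F_{ab}$, up to a null set. There $dx\,dy=\xi\eta\,d\nu_{ab}$ and
\[
 \xi\eta\le\xi\,\eta^{q/\mu_a}=\xi^{1+(p-\lambda)/\mu_a}\,W_{ab}^{1/\mu_a}
 \le r^{\gamma(p,\mu_a)}\,W_{ab}^{1/\mu_a},
\]
because $\lambda(p,q)\le\lambda(p,\mu_a)$. Lemma~\ref{lem:finite} now gives \eqref{eq:areaUp}.

For \eqref{eq:areaLow}, fix a small $\ell>0$ and let
\[
 E_r:=\{(x,y):r/2\le\xi\le r,\ \ \ell/2\le W_{ab}\le\ell\}.
\]
On $E_r$ we have $\eta\asymp r^{(p-\lambda)/q}$ and $\rho\asymp r^\lambda$, so $E_r\subset D_{ab}$ for small $r$. If $\ell$ is small enough, \eqref{eq:onestep} shows that $S$ maps $E_r\setminus\A(b)$ into
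\[
 F_{ba}\cap\{(y,z):0<|y-b|\le Cr^{(p-\lambda)/q}\}.
\]
Since $\nu_{ba}(F_{ba})<\infty$, the $\nu_{ba}$-measure of this set tends to $0$ with $r$. By \eqref{eq:transfer}, $\nu_{ab}(E_r\setminus\A(b))\to0$. On the other hand, $\nu_{ab}(E_r)=4(\log2)^2/q$ for all $r$. Hence $\nu_{ab}(E_r\cap\A(b))\gtrsim1$, and \eqref{eq:areaLow} follows because $\xi\eta\asymp r^{\gamma(p,q)}$ on $E_r$.
\end{proof}

\section{Analysis of a root of even multiplicity}\label{sec:even}

Let $\alpha$ be a root of even multiplicity $m$, normalize $f$, and write $\kappa=\kappa_m$. Hypothesis~\ref{hyp:global} is not assumed for now. Let $B$ be the set of pairs outside $\A(0)$, and let $\delta$ be given by Lemma~\ref{lem:uniform} for $\K=\K_m$. We take $\delta$ so small that $u$ is $C^1$ and positive on a neighborhood of $[-\delta,\delta]$.

\subsection{Two sectors}

Write $x=-y/t$ with $t\in[\frac12,4]$ and $y\ne0$ small, and put $V:=f(y)/f(x)=t^mu(y)/u(-y/t)$. Then
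\begin{equation}\label{eq:chi}
 s(x,y)=-\frac{y}{\chi_y(t)},\qquad \chi_y(t):=\frac{V-1}{1+V/t},
\end{equation}
and $f(x)=f(y)$ exactly when $\chi_y(t)=0$. Since $u\in C^1$,
\[
 \chi_y=\chi+O(|y|)\ \text{ in }C^1[\tfrac12,4],\qquad
 \chi(t):=\frac{t^m-1}{t^{m-1}+1}=-\frac1{h(-t)}.
\]
Direct differentiation gives $\chi'>0$. Also $\chi(1)=0$ and $\chi(4)\ge3$, and \eqref{eq:K} gives $|\chi(1\pm\epsilon)|<\frac14$. So we can fix $\theta\in(0,\frac14)$ and $\delta_1\in(0,\theta\delta]$ such that, for $0<|y|\le\delta_1$,
\begin{equation}\label{eq:chiy}
 0<\chi_y'\asymp1,\qquad \theta<\pm\chi_y(1\pm\epsilon)<\tfrac14,\qquad \chi_y(4)>2.
\end{equation}
Define the sectors
\begin{align*}
 \Pi&:=\{(x,y):0<|y|\le\delta_1,\ \ 1-\epsilon\le-y/x\le1+\epsilon\},\\
 \Sigma&:=\{(x,y):0<|y|\le\delta_1,\ \ 1+\epsilon\le-y/x\le4\}.
\end{align*}
By the choice of $\delta$,
\begin{equation}\label{eq:cover}
 B\cap\Q_{\delta_1}\subset\Pi\cup\Sigma.
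\end{equation}

A failing pair in $\Pi$ must break down or take a long step.

\begin{lemma}\label{lem:Pi}
Let $0<|y|\le\delta_1$. With at most one exception $x$, every $(x,y)\in\Pi\cap B$ satisfies $|s(x,y)|>\delta$. Moreover, for every Borel set $E\subset\{z:|z|\ge|y|/\theta\}$,
\begin{equation}\label{eq:Pi}
 \bigl|\{x:(x,y)\in\Pi,\ s(x,y)\in E\}\bigr|\asymp y^2\int_E\frac{dz}{z^2}.
\end{equation}
\end{lemma}

\begin{proof}
The exception corresponds to the only zero of $\chi_y$. For any other $x$ with $(x,y)\in\Pi$, the iterate $z=s(x,y)$ satisfies $|z|>4|y|$ by \eqref{eq:chi} and \eqref{eq:chiy}. Thus $z/y\in\K_m$, and $|z|\le\delta$ would imply $(y,z)\in\A(0)$.

On the section of $\Pi$, the function $x\mapsto1/z=-\chi_y(-y/x)/y$ has derivative $-\chi_y'/x^2$, whose modulus is $\asymp y^{-2}$. Its range contains $[-\theta/|y|,\theta/|y|]$. A change of variables gives \eqref{eq:Pi}.
\end{proof}

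In $\Sigma$, the iterates move away from the root geometrically. For $n\ge1$, let $\Sigma_n$ be the set of pairs $(x_0,x_1)$ with $(x_j,x_{j+1})\in\Sigma$ for $0\le j<n$.

\begin{lemma}\label{lem:Sigma}
The map $S$ is injective on $\Sigma$, and
\begin{equation}\label{eq:onto}
 \Sigma\cup(\Pi\cap\Q_{\delta_1})\subset S(\Sigma)\subset\Q_\delta.
\end{equation}
On $\Sigma_n$, uniformly in $n$,
\begin{equation}\label{eq:distortion}
 |x_n|\asymp|x_{n+1}|\asymp\tau^n|x_0|,\qquad |\det DS^n|\asymp\tau^{(2+\kappa)n}.
\end{equation}
\end{lemma}

\begin{proof}
Injectivity follows from $\chi_y'>0$. A pair $(y,z)$ in the left side of \eqref{eq:onto} has $0<|y|\le\delta_1$ and $-y/z\in[\frac14,2]\subset\chi_y([1+\epsilon,4])$, so it lies in $S(\Sigma)$. On $\Sigma$ we have $|s(x,y)|\le|y|/\theta\le\delta$. This proves \eqref{eq:onto}.

Next, $\chi(\tau)=1/\tau$, and
\begin{equation}\label{eq:logder}
 \frac{t\chi'(t)}{\chi(t)}=1+\frac m{t^m-1}+\frac{m-1}{t^{m-1}+1}.
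\end{equation}
This expression is at least some $\Lambda_0>1$ on $[1+\epsilon,4]$. At $t=\tau$ it equals $\Lambda$, because $\tau^m-1=\tau^{m-1}=1/(\tau-1)$.

For a point of $\Sigma_n$, put $t_j:=-x_{j+1}/x_j$ and $\ell_j:=|\log(t_j/\tau)|$ for $0\le j\le n$. Since $t_j\ge1+\epsilon$ for $j<n$ and $|x_n|\le\delta_1$, we have $\sum_{j<n}|x_{j+1}|\lesssim1$. By \eqref{eq:chi},
\[
 \log t_{j+1}=-\log\chi(t_j)+O(|x_{j+1}|)\qquad(j<n).
\]
Hence $\ell_n\lesssim1$, and \eqref{eq:logder} gives $\ell_{j+1}\ge\Lambda_0\ell_j-C|x_{j+1}|$. Summing over $j<n$ yields
\[
 (\Lambda_0-1)\sum_{j<n}\ell_j\le\ell_n+C\sum_{j<n}|x_{j+1}|\lesssim1.
\]
Therefore $\prod_{j<n}t_j\asymp\tau^n$, which proves the first part of \eqref{eq:distortion}.

Finally, $|\det DS|=|\partial_xs|=t^2\chi_y'(t)/\chi_y(t)^2$, and $\tau^2\chi'(\tau)/\chi(\tau)^2=\tau^2\Lambda=\tau^{2+\kappa}$. Thus
\[
 \log|\det DS(x_j,x_{j+1})|=(2+\kappa)\log\tau+O(\ell_j+|x_{j+1}|).
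\]
The error terms have a bounded sum, and the chain rule completes the proof.
\end{proof}

\subsection{The exact order of the failure probability}

We can now combine the estimates for the two sectors with those for a pair of roots.

\begin{theorem}\label{thm:main}
Let $f$ be a continuous real function on an interval, and let $\alpha$ be a root of even multiplicity $m$; in particular, $f$ is $C^{m+1}$ near $\alpha$. The following estimates hold for all sufficiently small $r>0$.
\begin{enumerate}[(i)]
\item $P(r)\lesssim r$. If the domain of $f$ is bounded, then $P(r)\asymp r$.
\item If $f$ satisfies Hypothesis~\ref{hyp:global} and has no other real root, then $P(r)\lesssim r^{\kappa_m}$.
\item If $f$ satisfies Hypothesis~\ref{hyp:global} and has other real roots, of largest multiplicity $\mu$, then
\[
 P(r)\asymp r^{\min(\kappa_m,\,\gamma(m,\mu))}.
\]
Moreover, every real root $\beta\ne\alpha$, of multiplicity $q$, satisfies
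\begin{equation}\label{eq:share}
 P_\beta(r)\gtrsim r^{\min(\kappa_m,\,\gamma(m,q))}.
\end{equation}
\end{enumerate}
In all cases, every pair in $\A(\alpha)$ either terminates at $\alpha$ or converges Q-linearly with asymptotic error constant $c_m$.
\end{theorem}

\begin{proof}
The last sentence is Theorem~\ref{thm:local}(i).

We first prove the upper bounds. Let $\gamma:=1$ in case (i), $\gamma:=\kappa+1$ in case (ii), and $\gamma:=\gamma(m,\mu)$ in case (iii). By Lemma~\ref{lem:exponents}, $\gamma\ne\kappa$ in each case, and $\kappa>1$. Put $X:=(B\cap\Q_\delta)\setminus\Sigma$. We claim that
\begin{equation}\label{eq:X}
 |X\cap\Q_R|\lesssim\min(1,R)^{2+\gamma}\qquad(R>0).
\end{equation}
As $X$ is bounded, only small $R$ need be considered. Then $X\cap\Q_R\subset\Pi$ by \eqref{eq:cover}. Since $\delta_1/\theta\le\delta$, Lemma~\ref{lem:Pi} gives
\[
 |X\cap\Q_R|\lesssim R^2\int_{0<|y|\le R}\ \int_{\{z:\ |z|>\delta,\ (y,z)\in B\}}\frac{dz}{z^2}\,dy.
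\]
The double integral is always at most $4R/\delta$. In case (ii) it vanishes for small $R$, because $Y_\delta(y)$ is empty. In case (iii) it is $\lesssim R^{\gamma(m,\mu)}$ by \eqref{eq:areaUp}. This proves \eqref{eq:X}.

Let $r\le\delta_1$ and $(x_0,x_1)\in B\cap\Q_r$. While the orbit stays in $\Sigma$, $|x_j|$ grows by a factor of at least $1+\epsilon$ per step. So there is a first $n\ge0$ with $(x_n,x_{n+1})\notin\Sigma$. By Lemma~\ref{lem:Sigma}, $(x_n,x_{n+1})\in X\cap\Q_{C\tau^nr}$. The map $S^n$ is injective on $\Sigma_n$. A change of variables, together with \eqref{eq:distortion} and \eqref{eq:X}, therefore gives
\begin{align*}
 |B\cap\Q_r|&\lesssim\sum_{n\ge0}\tau^{-(2+\kappa)n}\min(1,\tau^nr)^{2+\gamma}\\
 &=r^{2+\gamma}\sum_{\tau^nr\le1}\tau^{(\gamma-\kappa)n}+\sum_{\tau^nr>1}\tau^{-(2+\kappa)n}
 \lesssim r^{2+\min(\kappa,\gamma)},
\end{align*}
where the last step uses $\gamma\ne\kappa$. Dividing by $|\Q_r|=4r^2$ proves all three upper bounds.

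Next we prove the lower bounds. Note that a pair $(x,y)\in\Pi$ with $r/4\le|y|\le r/2$ lies in $\Q_r$. If the domain of $f$ is bounded, apply \eqref{eq:Pi} with $E$ the complement of the domain and integrate over these $y$. This gives $|B\cap\Q_r|\gtrsim r^3$ and completes (i).

In case (iii), apply \eqref{eq:Pi} instead with
\[
 E=\{z:|z-\beta|\le\eta_0,\ (y,z)\in\A(\beta)\},
\]
on which $|z|\asymp1$. Integrating over the same $y$ and using \eqref{eq:areaLow}, we get
\begin{equation}\label{eq:direct}
 |\A(\beta)\cap\Pi\cap\Q_r|\gtrsim r^{2+\gamma(m,q)}.
\end{equation}
In particular, $G:=\A(\beta)\cap\Pi\cap\Q_{\delta_1}$ has positive area. Put $G_n:=\Sigma_n\cap S^{-n}G$. By \eqref{eq:onto} and injectivity, $S^n$ maps $G_n$ bijectively onto $G$. By \eqref{eq:distortion},
\[
 G_n\subset\A(\beta)\cap\Q_{C\tau^{-n}},\qquad |G_n|\asymp\tau^{-(2+\kappa)n}.
\]
Taking the least $n$ with $C\tau^{-n}\le r$ gives $|\A(\beta)\cap\Q_r|\gtrsim r^{2+\kappa}$. Together with \eqref{eq:direct}, this proves \eqref{eq:share}. Finally, $P(r)\ge P_\beta(r)$, and a root $\beta$ of multiplicity $\mu$ gives the lower bound for $P(r)$.
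\end{proof}

There is no general lower bound in case (ii). Indeed, for $f(x)=x^m$ only countably many ratios $k_0$ fail \cite[Section~4.2]{TYZZ}, so $P(r)=0$.

The first assertion below is the statement suggested after Theorem~A in \cite{GJmult}.

\begin{corollary}
Let $\alpha$ be a real root of even multiplicity $m$ of a real polynomial, and let $\beta\ne\alpha$ be a real root of any multiplicity. Then $(\alpha,\alpha)\in\partial\A(\beta)$. If all real roots other than $\alpha$ are simple, then $P_\beta(r)\asymp P(r)\asymp r^{\kappa_m}$ as $r\to0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(iii), every $\Q_r$ meets both of the disjoint sets $\A(\beta)$ and $\A(\alpha)$. The second assertion follows from the same theorem, from $P_\beta\le P$, and from $\kappa_m<\gamma(m,1)$ in Lemma~\ref{lem:exponents}.
\end{proof}

\begin{example}
Each exponent can be the smaller one. For $f(x)=x^2(x-1)$ and $\alpha=0$, the corollary gives $P(r)\asymp r^2$. For $f(x)=x^2(x-1)^2$, we have $\lambda(2,2)=4-2\sqrt3$ and $\gamma(2,2)=\sqrt3<\kappa_2$, so $P(r)\asymp r^{\sqrt3}$.
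\end{example}

\section{Conclusion}\label{sec:conclusion}

For a real polynomial with at least two distinct real roots, the failure probability of the secant method near a root of even multiplicity follows a power law whose exponent depends only on the multiplicities. The exponent $\kappa_m$ comes from sequences that drift outward with ratio close to $-\tau$. The exponent $\gamma(m,\mu)$ comes from sequences that jump close to another root and then alternate between the two. For holomorphic functions we have shown only that the failure probability tends to zero; its exact order is not determined here.

\end{document}
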